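# Lifetime of Synchronous Memory Patterns in Layered Associative Networks of Spiking Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A layered associative network of spiking neurons transmits a stored pattern as a pulse packet. It also transmits a two-peak state, in which the same neurons fire in two separate groups. We determine how many layers a packet crosses before it splits in this way by itself. The network has $N$ neurons per layer and stores a fixed number $p$ of unbiased random patterns by the Hebb rule. Each neuron fires at most once, and the membrane noise is absent or is weak, bounded and smooth. We assume that the logarithm of the slope of the postsynaptic potential has negative second derivative at threshold, which holds for leaky integrate-and-fire neurons with $\alpha$-function synapses. We prove that, as $N\to\infty$, a small fixed separation is reached at a depth of order $N$ for $p=2$, $N\log N$ for $p=3$, and $N^{(p+1)/4}$ for $p\ge4$. Thus every pattern stored after the second prolongs the synchrony of the retrieved one. We obtain the prefactor and the distribution of the lifetime, up to an error proportional to the separation. Under an explicit further condition on the postsynaptic potential, the same orders hold for any fixed separation.

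## I. Introduction

A code based on precisely timed spikes is useful only as long as the timing survives. The standard model for transmitting such spikes is the synfire chain [1], in which a synchronous volley, or pulse packet, is an attractor [2,3]. A memory requires many chains to share the same neurons. In studies of storage capacity, for binary layered networks [4] and for synfire chains [5,6], the patterns that are not being retrieved are a source of harmful crosstalk.

Ishibashi, Hamaguchi and Okada [7] found another interaction between patterns in a layered Hebbian network of leaky integrate-and-fire (LIF) neurons. A weak activation of a second pattern splits the retrieved packet into two groups, and the delay between them persists. They explained this *two-peak state* by an exact decoupling of the two groups, and noted that the decoupling is lost for three or more patterns. They later observed that sparse patterns close the delay and dense patterns widen it [8].

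Unbiased patterns are therefore a marginal case, which linear stability analysis [9,10] cannot decide. A similar neutrality is known in Hebbian oscillator networks [11], and escape times controlled by system size occur in critical binary networks [12]. The Fokker–Planck description in [7] takes the layers to be infinitely large. It leaves open whether a memory stays synchronous in a finite network, and what the other stored patterns do to it.

In this paper, we answer both questions for a fixed number $p$ of unbiased patterns. We treat single-spike neurons with zero or weak bounded smooth noise, under a concavity condition that LIF neurons satisfy. The packet splits spontaneously into a two-peak state, and it reaches a small fixed delay at the following depth.

| stored patterns $p$ | 2 | 3 | 4 | 5 | any $p\ge4$ |
|---|---|---|---|---|---|
| order of the lifetime | $N$ | $N\log N$ | $N^{5/4}$ | $N^{3/2}$ | $N^{(p+1)/4}$ |

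The lifetime is only polynomial in $N$, and its order increases with the number of interfering patterns. The exponents do not depend on the threshold, the time constants or the noise.

The cause is an entropic barrier. Splitting along one pattern suppresses the timing fluctuations along all the others. Entropic barriers and noise-induced drift along a manifold of equilibria are classical ideas [13,14]. So is confinement by the narrowing valleys of potentials such as $x^2y^2$ [15,16]. Our contribution is to derive this geometry from the spiking network and to prove the resulting lifetime law.

Section II defines the network, and §III reduces its dynamics to a recursion for $p-1$ timing variables. Section IV states the lifetime law (§IV A), proves it (§IV B–D), and extends it to large separations (§IV E). We discuss the result and its limits in §V.

## II. Layered Associative Network

Put $n=p-1$ and number the patterns $\mu=0,\dots,n$. The entries $\xi_i^{l,\mu}$, for neurons $i=1,\dots,N$ on layers $l\ge0$, are independent and uniform on $\{\pm1\}$. The connections are those of [7]:

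$$J^l_{ij}=\frac1N\sum_{\mu=0}^n\xi_i^{l+1,\mu}\xi_j^{l,\mu}.\tag{1}$$

The membrane potential is

$$V_i^{l+1}(t)=2\sum_jJ^l_{ij}\,\varepsilon(t-t_j^l)+\kappa\,\eta_i^{l+1}(t),\tag{2}$$

where the sum runs over the neurons that fire and $t_j^l$ are their spike times. A neuron fires at most once, when $V$ first reaches the threshold $\theta$. We make three assumptions.

- **(A1)** The postsynaptic potential $\varepsilon\ge0$ is Lipschitz, vanishes for $t\le0$, is smooth for $t>0$, and tends to $0$ as $t\to\infty$.
- **(A2)** We have $0<\theta<\max\varepsilon$. At the first time $t_0$ with $\varepsilon(t_0)=\theta$, we have $\varepsilon'(t_0)>0$ and $(\log\varepsilon')''(t_0)<0$.
- **(A3)** The $\eta_i^l$ are independent copies of a stationary process, independent of the patterns. Its paths are smooth, and each derivative of order $0,1,2,\dots$ is bounded by a deterministic constant. The amplitude $\kappa\ge0$ is small and does not depend on $N$.

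We set

$$b_0=-(\log\varepsilon')''(t_0),\qquad v_0=2\theta^2/\varepsilon'(t_0)^2.\tag{3}$$

For the LIF neuron with $\alpha$-function synapses, $\varepsilon'=-\varepsilon/\tau+g\alpha^2te^{-\alpha t}$ with $g>0$. Differentiation gives

$$(e^{\alpha t}\varepsilon')''=-(g\alpha^2/\tau)\,e^{(\alpha-1/\tau)t}<0.$$

Hence $\varepsilon$ has a single peak, and $(\log\varepsilon')''<0$ throughout its rising phase. Assumptions (A1) and (A2) therefore hold for all $\alpha,\tau>0$ and every positive threshold below the peak.

We retrieve pattern $0$. A neuron is *active* if $\xi_i^{l,0}=+1$, and a layer is *correct* if exactly its active neurons fire. Layer $0$ is correct and carries the stationary packet $T_*$ of the infinite network, constructed in Lemma 1. For $\kappa=0$ this means that its active neurons fire simultaneously.

For $\mu\ge1$, let $d_\mu^l$ be the mean spike time of the active neurons with $\xi_i^{l,\mu}=+1$, minus that of the active neurons with $\xi_i^{l,\mu}=-1$. (If a group is empty, set $d^l_\mu=0$.) The *lifetime* at separation $D$ is

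$$L_D=\min\{l:\ \text{layer } l \text{ is not correct, or }\max_\mu|d^l_\mu|\ge D\}.$$

We say that $L_D$ is *of order* $A_N$ if both $L_D/A_N$ and $A_N/L_D$ are bounded in probability.

## III. Spike-Time Method

### A. Recursion for the spike times

We label an active neuron by $(\xi,\eta)$, where $\xi=(\xi^1,\dots,\xi^n)$ is its sublattice and $\eta$ is its noise path. Brackets $\langle\cdot\rangle$ denote the average over a primed label. We describe a correct layer by a bounded measurable function $T$, so that the neuron with label $(\xi,\eta)$ fires at time $T(\xi,\eta)$. We use the supremum norm and write

$$PT(\xi)=\langle(1+\xi\cdot\xi')\,T(\xi',\eta')\rangle.$$

Suppose that $T$ is independent of the patterns and labels on its layer. An active neuron on the next layer receives the input $I_\xi(t)+\Delta_\xi(t)$, where

$$I_\xi(t)=\langle(1+\xi\cdot\xi')\,\varepsilon(t-T(\xi',\eta'))\rangle.\tag{4}$$

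Given $T$, the sampling error $\Delta_\xi$ is an average of $N$ independent, identically distributed, centered functions. For an inactive neuron, the $1$ in (4) becomes $-1$.

By stationarity we may write the noise of the receiving neuron as $\eta(t-t_0-PT(\xi))$ and use this $\eta$ in its label. The new labels have the original distribution and are independent of each other and of all earlier layers. The new spike time $T^+(\xi,\eta)$ solves

$$I_\xi(t)+\Delta_\xi(t)+\kappa\,\eta(t-t_0-PT(\xi))=\theta.\tag{5}$$

Thus the functions $T$ form a Markov chain. Let $\Phi(T)$ be the solution of (5) with $\Delta=0$. The map $\Phi$ commutes with the addition of constants and with signed permutations of $\xi$.

If $T=\text{const}+s\xi^\mu$, the mean input is $\varepsilon(t-T(\xi))$ for an active neuron and is nonpositive for an inactive one. Suppose that $T$ is close to such a state, that $\kappa$ is small, and that the sampling errors are small uniformly in $t$ and in $C^1$ near the crossing times. Then the next layer is correct, and its spike times are the unique roots of (5) near $T+t_0$. Until §IV E we need only small $s$. There $\Phi$ is smooth in $(T,\kappa)$ by the implicit function theorem.

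Let $W=1+\sqrt N\max_\xi\|\Delta_\xi\|_{C^1}$, with the norm taken on a bounded interval around the crossing times. The summands of $\Delta_\xi$ are bounded in the Sobolev space $H^2$ of that interval, which embeds in $C^1$. Independent centered vectors $X_j$ of norm at most $B$ in a Hilbert space satisfy [17]

$$\Pr\Big(\Big\|\sum_{j\le N}X_j\Big\|\ge z\Big)\le2e^{-z^2/(2NB^2)}.$$

Hence $\Pr(W>z\mid T)\le Ce^{-cz^2}$. Uniform smallness of the sampling errors over all $t$ fails with probability at most $Ce^{-cN}$, by (A1) and Hoeffding's inequality on a finite grid.

We condition every step on this smallness and on $W\le\log N$. This changes the law of the first $N^p$ steps by $o(1)$ in total variation, and all lifetimes below are much shorter than $N^p$. It changes the one-step moments by less than any power of $1/N$, which we absorb into the error terms. All conditional moments of $W$ are bounded. Expanding (5) gives

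$$T^+=\Phi(T)-\frac{\Delta_\xi(\Phi(T))}{\text{slope}}+O(W^2/N).\tag{6}$$

Here the slope is the $t$-derivative of the left side of (5), without $\Delta$, at $t=\Phi(T)$. The middle term is centered.

### B. The infinite network

For $y\in\mathbb R^n$ define

$$u(y)=\sum_{\mu<\nu}y_\mu^2y_\nu^2.$$

**Lemma 1.** *For small $\kappa$ there is a function $T_*=O(\kappa)$ of $\eta$ alone such that each two-peak state $T_*+s\xi^\mu$ is fixed by $\Phi$ up to an additive constant. Near $T_*$ there are smooth coordinates $(y,q)$ for $T$ modulo constants, with $y\in\mathbb R^n$ and $q$ in a Banach space, such that*

$$T=\text{const}+T_*+y\cdot\xi+O(\|q\|).$$

*In these coordinates $\Phi$ satisfies*

$$y^+=y-\tfrac b2\nabla u(y)+E,\qquad\|q^+\|\le\tfrac12\|q\|+C\sqrt{u(y)}.\tag{7}$$

*The constant $b$ is continuous in $\kappa$ and equals $b_0$ at $\kappa=0$. If $y_\mu$ is a coordinate of largest modulus, then*

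$$|E_\mu|\le C(u+\|q\|^2),\qquad |E_\nu|\le C\big(|y|^2(\sqrt u+\|q\|)+\|q\|^2\big)\quad(\nu\ne\mu).\tag{8}$$

*Proof.* **Linear part.** Restrict $\Phi$ to functions of $\eta$, modulo constants. At $\kappa=0$ it has the fixed point $0$, with zero derivative. The implicit function theorem gives $T_*$.

Let $A$ be the derivative of $\Phi$ at $T_*$. Differentiating (5) shows that $A$ maps $w(\eta)$ to $Kw$ and $\xi^\mu w(\eta)$ to $\xi^\mu Kw$, with the same operator $K$. It annihilates every term containing a product of two or more distinct $\xi^\mu$.

We have $K1=1$ and $Kw=\langle w\rangle+O(\kappa\|w\|)$. So there is a functional $\psi=\langle\cdot\rangle+O(\kappa)$ with $\psi K=\psi$ and $\psi1=1$. Write

$$T=\text{const}+T_*+x\cdot\xi+q,$$

where the coefficients of $1,\xi^1,\dots,\xi^n$ in $q$ lie in $\ker\psi$. Then $A$ is the identity on $x$, and it has norm $O(\kappa)\le1/4$ on $q$.

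**Two-peak states.** Suppose $T$ depends only on $(\xi^\mu,\eta)$. The weight $1+\xi\cdot\xi'$ may then be replaced by $1+\xi^\mu\xi'^\mu$, which vanishes between the two halves $\xi^\mu=\pm1$. Each half evolves by itself under the same map. This is the decoupling found in [7], and it shows that $T_*+s\xi^\mu$ is fixed for every $s$.

At such a state,

$$dx_\mu^+=dx_\mu.\tag{9}$$

Indeed, both sides are unchanged by flipping any $\xi^\nu$ with $\nu\ne\mu$. It therefore suffices to consider perturbations depending only on $(\xi^\mu,\eta)$. On these the derivative acts as $K$ on each half, and $\psi K=\psi$.

**Normal form.** By the symmetry $\xi\to-\xi$, the expansion of $x^+$ has no term quadratic in $x$ alone. Let $B_1(x,q)$ be its term bilinear in $x$ and $q$, and put

$$y=x+\sum_{j\ge0}B_1(x,A^jq).$$

The expansion of $y^+$ then has no term bilinear in $y$ and $q$. By (9), the $\mu$th component of $B_1(x,q)$ vanishes when $x$ is on the $\mu$th axis. Hence (9) also holds for $y_\mu$.

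By symmetry, the term of $y_\mu^+$ cubic in $y$ has the form $y_\mu(c\,y_\mu^2-b\sum_{\nu\ne\mu}y_\nu^2)$. The axes consist of fixed points, so $c=0$. The remainder $E$ vanishes on the axes when $q=0$, and its Taylor expansion starts with terms of types $q^2$, $y^2q$ and $y^4$.

Let $z$ be the part of $y$ orthogonal to its largest coordinate $y_\mu$. Then $|y|^2|z|^2\le nu$. The mean value theorem gives

$$|E|\le C(|y|^3|z|+|y|^2\|q\|+\|q\|^2),$$

which is the second bound in (8). By (9), the first derivatives of $E_\mu$ in $(z,q)$ also vanish on the $\mu$th axis. Taylor's formula gives

$$|E_\mu|\le C\big((|y|^2+\|q\|)|z|^2+(|y|+\|q\|)|z|\|q\|+\|q\|^2\big)\le C(u+\|q\|^2).$$

Similarly, $q^+(y,0)=O(|y||z|)$ and $\partial_qq^+=A+O(|y|+\|q\|)$. This proves the bound on $q^+$.

**The coefficient.** For $n=1$ we have $u=0$ and simply set $b=b_0$. For $n\ge2$, take $\kappa=0$ and linearize at $T=s\xi^1$. A perturbation $\xi^2w(\xi^1)$ is mapped to another of the same form by the matrix

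$$\frac12\begin{pmatrix}1&\varepsilon'(t_0+2s)/\varepsilon'(t_0)\\ \varepsilon'(t_0-2s)/\varepsilon'(t_0)&1\end{pmatrix}.$$

Its eigenvalues are

$$\frac{1\pm\sqrt{\Pi(2s)}}2,\qquad\Pi(d)=\frac{\varepsilon'(t_0+d)\,\varepsilon'(t_0-d)}{\varepsilon'(t_0)^2}.\tag{10}$$

The larger one is $1-b_0s^2+O(s^4)$. In the coordinates $(y,q)$, its eigenvector has $dy$ along the second axis, by symmetry. It has $\|dq\|=O(s)|dy|$, because $\|A\|\le1/4$ on $q$. The normal form then gives the eigenvalue as $1-bs^2+O(s^3)$, so $b=b_0$. All the constructions depend continuously on $\kappa$. ∎

### C. The finite network

The $y$-component of the centered term in (6) has covariance $\Gamma(y,q)/N$, where $\Gamma$ is Lipschitz. Symmetry gives $\Gamma(0,0)=v\,\mathrm{Id}$, with $v$ continuous in $\kappa$. At $\kappa=0$ and $T=0$, its $\mu$th entry is

$$-\frac{2\theta}{N\varepsilon'(t_0)}\sum_{j\ \mathrm{active}}\xi_j^\mu,\tag{11}$$

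so that $v=v_0$.

Fix a small $\delta>0$ and introduce the scaled quantities

$$a=\Big(\frac v{bN}\Big)^{1/4},\quad h=ba^2,\quad R=\frac\delta a,\quad Y=\frac ya,\quad Q=\frac q{a^2},$$

$$\rho=(1+|Y|^2)^{1/2},\qquad U=1+u(Y),\qquad\omega=U+\|Q\|^2.$$

From now on $u$ means $u(Y)$. An initial state is *admissible* if $|Y_0|\le2R/3$ and $\omega_0\le(\log N)^3$. Let $H$ be the first layer with $|Y|\ge R$ or $u>N^{1/8}$. In the second case we call the exit *bad*.

Constants $C$ and $O(\cdot)$ do not depend on $N$, $\delta$, $\kappa$, or the parameter $\lambda$ below. Terms $o(\cdot)$ refer to $N\to\infty$ with the other parameters fixed, uniformly over admissible initial states.

Before $H$, equations (6)–(8) give

$$Y^+=Y-\tfrac h2\nabla u+\sqrt h\,\zeta+he,\qquad \|Q^+\|\le\tfrac12\|Q\|+C(\sqrt u+W).\tag{12}$$

Given the present state, $\mathbb E\zeta=0$, $|\zeta|\le CW$ and $\mathbb E\zeta\zeta^{\mathsf T}=\mathrm{Id}+O(a\rho)$. If $Y_\mu$ has the largest modulus, then

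$$|e_\mu|\le Ca(\omega+W^2),\qquad|e_\nu|\le Ca(\rho^2\sqrt\omega+\omega+W^2)\quad(\nu\ne\mu).\tag{13}$$

For large $N$ we have $a\rho\le2\delta$, and (12) gives $\omega\le CN^{1/8}$ by induction. In particular, $|e|\le C\delta\rho\sqrt\omega$.

## IV. Results

### A. Lifetime of a memory pattern

Let $Z_n=\int_{\mathbb R^n}e^{-u(Y)}dY$. We will see that this integral is finite exactly when $n\ge3$. Define

$$\Lambda=\begin{cases}\delta^2N/v,&p=2,\\[2pt] \delta^2N\log N/(4v),&p=3,\\[2pt] \dfrac{Z_n\,b^{(n-2)/4}\,\delta^n}{n^2\pi^{(n-1)/2}}\Big(\dfrac Nv\Big)^{(p+1)/4},&p\ge4.\end{cases}\tag{14}$$

Let $\mathcal L_2(\lambda)=1/\cosh\sqrt{2\lambda}$, the Laplace transform of the exit time of Brownian motion from $(-1,1)$. For $p\ge3$ let $\mathcal L_p(\lambda)=1/(1+\lambda)$, the Laplace transform of the unit exponential law.

**Theorem 1.** *Fix $p\ge2$ and assume (A1)–(A3). There are $\kappa_0,\delta_0,C>0$, with $C\delta_0<1$, such that the following holds for $0\le\kappa\le\kappa_0$, $0<\delta\le\delta_0$ and $D=2\delta$. For every $\lambda>0$, as $N\to\infty$,*

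$$\mathcal L_p\big((1+C\delta)\lambda\big)-o(1)\le\mathbb E\,e^{-\lambda L_D/\Lambda}\le\mathcal L_p\big((1-C\delta)\lambda\big)+o(1).\tag{15}$$

*In particular, $L_D$ is of order $N$ for $p=2$, $N\log N$ for $p=3$, and $N^{(p+1)/4}$ for $p\ge4$.*

*With probability tending to one, all layers up to $L_D$ are correct, and layer $L_D$ is in a two-peak state:*

$$T=\text{const}+T_*\pm\tfrac D2\,\xi^\mu+o(1)\quad\text{for some }\mu\ge1.\tag{16}$$

The following picture explains the exponent; the proof does not rely on it. Equation (12) resembles a diffusion with invariant density $e^{-u}$. The potential $u$ vanishes on the axes, which are the two-peak states, so splitting costs no energy. At distance $r$, however, the valley has width $1/r$ in each of $n-1$ directions. Reaching $r=R$ through this funnel takes a time of order $R^n$ when $n\ge3$. This corresponds to $R^n/h\asymp N^{(p+1)/4}$ layers.

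A diffusion limit on bounded time intervals cannot control such long times. We therefore work directly with the discrete chain.

### B. Drift estimates

For a function $f$ of $Y$, put

$$\mathcal Df=h^{-1}\,\mathbb E[f(Y^+)-f(Y)\mid Y,Q],\qquad\mathcal Gf=\tfrac12e^{u}\,\mathrm{div}(e^{-u}\nabla f).$$

Our main test functions are

$$F_\gamma=\rho^\gamma-\gamma\rho^{\gamma-4}u,\qquad F_{\log}=\partial_\gamma F_\gamma\big|_{\gamma=2}.$$

The second term of $F_\gamma$ accounts for the fluctuations across the valley. Only finitely many exponents $\gamma$ and $k$ will be used, and constants may depend on them.

**Lemma 2.** *The following estimates hold before $H$.*

*(a) If $f=\rho^{\gamma-2}U^k$ with an integer $k\ge|\gamma-2|+2$, then $\mathcal Df\le\rho^\gamma(-U^k+C+C\delta\omega^k)$.*

*(b) We have*

$$\mathcal GF_\gamma=\tfrac12\gamma(\gamma-n)\rho^{\gamma-2}+O(\rho^{\gamma-4}U^2),\qquad \mathcal DF_\gamma=\mathcal GF_\gamma+O(a\rho^{\gamma-1}\omega^2).$$

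*(c) For $n=2$, we have $\mathcal DF_{\log}=1+O(\rho^{-1}U^2)+O(a\rho\,\omega^2\log R)$.*

*Proof.* Let $u_3$ be the third elementary symmetric polynomial in the $Y_\mu^2$. Direct calculation gives

$$Y\cdot\nabla u=4u,\qquad|\nabla u|^2=4(|Y|^2u+3u_3),\qquad\mathrm{div}\,\nabla u=2(n-1)|Y|^2.$$

Also $3u_3\le|Y|^2u$, $|Y|^2u_3\le u^2$, $2u\le\rho^4$ and $U\le\rho^4$. Hence $|\nabla u|\le C\rho\sqrt u$, and

$$\mathcal Gu=\rho^2(n-1-2u)+O(U^2),\qquad\mathcal Gu\le\rho^2(C-U),\tag{17}$$

$$\mathcal G\rho^\gamma=\gamma\rho^{\gamma-2}\big(\tfrac12(n+\gamma-2)-2u\big)+O(\rho^{\gamma-4}).\tag{18}$$

By (12), the increment $X=Y^+-Y$ satisfies

$$|X|\le C\sqrt h\,(\sqrt\omega+W)=o(1),\qquad h^{-1}\mathbb EXX^{\mathsf T}=\mathrm{Id}+O(a\rho\omega).$$

Taylor's formula therefore gives

$$\mathcal Df-\mathcal Gf=\mathbb E[\nabla f\cdot e]+O(a\rho\omega|\nabla^2f|)+O\big(a\,\mathbb E[(\omega+W^2)^{3/2}\sup|\nabla^3f|]\big),\tag{19}$$

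where $\nabla^jf$ is the $j$th derivative and the supremum is over the segment from $Y$ to $Y^+$. On that segment $\rho$ changes by a factor $1+o(1)$, and $U$ is at most $C(\omega+W^2)$.

(a) For $j\le3$ we have $|\nabla^jf|\le C\rho^{\gamma-2+j}U^{k-j/2}$. So the right side of (19) is $O(\delta\rho^\gamma\omega^k)$. By (17), $\mathcal GU^k\le\rho^2(-kU^k+CU^{k-1})$. The product rule and (18) then give

$$\mathcal Gf\le\rho^\gamma\big(-(k-|\gamma-2|)U^k+CU^{k-1}\big)\le\rho^\gamma(-U^k+C).$$

(b) By (17) and (18),

$$\mathcal G(\rho^{\gamma-4}u)=\rho^{\gamma-2}(n-1-2u)+O(\rho^{\gamma-4}U^2).$$

Subtract $\gamma$ times this from (18). The terms $\rho^{\gamma-2}u$ cancel, which gives the first formula.

For the second, we have $|\nabla^jF_\gamma|\le C\rho^{\gamma-j}$, so the last two terms of (19) have the required size. Next,

$$\nabla F_\gamma=O(\rho^{\gamma-2})\,Y-\gamma\rho^{\gamma-4}\nabla u,$$

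where the coefficient of $Y$ is a scalar. Every coordinate of $Y$ other than the largest is $O(\sqrt U/\rho)$. Thus (13) gives $\mathbb E|Y\cdot e|\le Ca\rho\omega^2$ and $\mathbb E|\nabla u\cdot e|\le Ca\rho^3\omega^2$. This bounds the first term of (19).

(c) Here $F_{\log}=\rho^2\log\rho-\rho^{-2}u(1+2\log\rho)$. Up to errors $O(\rho^{-1}U^2)$,

$$\mathcal G(\rho^2\log\rho)=1+(1-2u)(1+2\log\rho),$$

$$\mathcal G\big(\rho^{-2}u(1+2\log\rho)\big)=(1-2u)(1+2\log\rho).$$

The bounds on (19) in (b) hold with an extra factor $1+\log\rho$. ∎

### C. Occupation measure

Fix $\lambda>0$ and put $M=h\Lambda$. By (14),

$$M=R^2\ \ (n=1),\qquad M\sim R^2\log R\ \ (n=2),\qquad M=\frac{Z_nR^n}{n^2\pi^{(n-1)/2}}\ \ (n\ge3).$$

Let $\beta=(1+\lambda/\Lambda)^{-1}$, $m=\lambda/M$ and $\varphi=\mathbb E\beta^H$, with $\beta^\infty=0$. Define the discounted occupation measure

$$\mathcal N(f)=h\,\mathbb E\sum_{l<H}\beta^{l+1}f(Y_l,Q_l).$$

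Summing the increments of $\beta^lf(Y_l)$ gives

$$\mathbb E[\beta^Hf(Y_H)]-f(Y_0)=\mathcal N(\mathcal Df-mf).\tag{20}$$

The choice $f=1$ shows that $\mathcal N(1)=M(1-\varphi)/\lambda$.

**Lemma 3.** *Fix $\gamma\le n+1$ and $k$. For small $\delta$,*

$$\mathcal N(\rho^\gamma\omega^k)\le C\mathcal N(\rho^\gamma)+o(M).$$

*Moreover, $\mathbb E[\beta^H;\text{bad exit}]\le N^{-p}$ for large $N$.*

*Proof.* We may enlarge $k$ so that Lemma 2(a) applies. By (12) and convexity,

$$\mathbb E[(\rho^+)^\gamma\|Q^+\|^{2k}\mid Y,Q]\le\tfrac34\rho^\gamma\|Q\|^{2k}+C\rho^\gamma U^k.$$

Summing over the layers gives

$$\mathcal N(\rho^\gamma\omega^k)\le C\mathcal N(\rho^\gamma U^k)+Ch\rho_0^\gamma\omega_0^k.$$

Lemma 2(a) and (20) give

$$\mathcal N(\rho^\gamma U^k)\le\rho_0^{\gamma-2}U_0^k+C\mathcal N(\rho^\gamma)+C\delta\,\mathcal N(\rho^\gamma\omega^k).$$

Both initial terms are at most $CR^{n-1}(\log N)^{3k}=o(M)$. Absorbing the term containing $\delta$ proves the first claim.

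Now take $\gamma=2$ and $k=16p$, and keep the boundary term in (20). For large $N$,

$$\mathbb E[\beta^HU_H^k]\le C\mathcal N(\rho^2)+o(M)\le CR^2M/\lambda+o(M)\le N^p.$$

At a bad exit $U_H^k\ge N^{2p}$, which proves the second claim. ∎

At any other exit, $|Y_H|=R+o(1)$ and $u=o(R^4)$. Hence, for $0<\gamma\le n+1$,

$$\mathbb E[\beta^HF_\gamma(Y_H)]=(\varphi+o(1))R^\gamma,\qquad \mathbb E[\beta^HF_{\log}(Y_H)]=(\varphi+o(1))R^2\log R.\tag{21}$$

We also need the cross-section of a valley. On the face $Y_1=r$ of the cube $[-r,r]^n$, substitute $Y_\nu=w_\nu/r$ for $\nu\ge2$. Then $u\ge|w|^2$, and $u\to|w|^2$ as $r\to\infty$. Dominated convergence gives

$$\int_{\text{face}}e^{-u}\sim\pi^{(n-1)/2}r^{1-n}.\tag{22}$$

In particular, $Z_n<\infty$ exactly when $n\ge3$.

**Lemma 4.** *Let $n\ge2$. Every vague limit point of the $Y$-marginal of $\mathcal N/M$ is a constant multiple of $e^{-u}dY$. For $n=2$ it is zero.*

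*Proof.* For smooth $f$ with compact support, (19), (20) and Lemma 3 give $\mathcal N(\mathcal Gf)=o(M)$. A limit point thus annihilates every such $\mathcal Gf$. By elliptic regularity it equals $we^{-u}dY$, where $w\ge0$ is smooth and $\mathrm{div}(e^{-u}\nabla w)=0$.

Test this equation against $\chi^2/(1+w)$, where $\chi$ is a smooth cutoff at radius $r$. The Cauchy–Schwarz inequality and (22) give

$$\int\frac{\chi^2|\nabla w|^2}{(1+w)^2}e^{-u}\le4\int|\nabla\chi|^2e^{-u}=O(r^{-2}\log r).$$

Hence $w$ is constant. The limit has mass at most $1/\lambda$, so $w=0$ when $n=2$. ∎

### D. Proof of the lifetime law

We first prove that

$$\varphi\ge\mathcal L_p((1+C\delta)\lambda)-o(1)\quad\text{for all admissible initial states},\tag{23}$$

$$\varphi\le\mathcal L_p((1-C\delta)\lambda)+o(1)\quad\text{if, in addition, }Y_0=0.\tag{24}$$

For $n\ge2$, both follow from

$$(1+O(\delta))\,\varphi=(|Y_0|/R)^n+\frac{1-\varphi}\lambda+o(1).\tag{25}$$

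To control the errors in (25), apply (20) to $F_{n+1}$. Lemmas 2 and 3 and equation (21) give

$$\tfrac{n+1}2\,\mathcal N(\rho^{n-1})\le(\varphi+o(1))R^{n+1}+C\mathcal N(\rho^{n-3})+C(\delta+mR^2)\,\mathcal N(\rho^{n-1}).$$

For $n\ge2$ we have $mR^2\to0$ and $\mathcal N(1)=o(R^{n+1})$. Also $C\rho^{n-3}\le\frac12\rho^{n-1}+C'$. Therefore

$$\mathcal N(\rho^{n-1})\le(C\varphi+o(1))R^{n+1}.\tag{26}$$

#### 1. Four or more patterns

Let $n\ge3$. Apply (20) to $F_\gamma$ with $\gamma=n-\frac12$, for which the leading drift is $-\frac\gamma4\rho^{\gamma-2}$. The initial and boundary terms are $o(M)$, and $-mF_\gamma\le C\rho^{\gamma-4}U$. We obtain

$$\tfrac\gamma4\,\mathcal N(\rho^{\gamma-2})\le C\mathcal N(\rho^{\gamma-4})+C\delta\,\mathcal N(\rho^{\gamma-2})+o(M).$$

Absorbing terms as before and using Lemma 3 gives

$$\mathcal N(\rho^{n-5/2}\omega^2)\le CM/\lambda+o(M).$$

Since $n-\frac52>0$, the $Y$-marginals of $\mathcal N/M$ are tight. Since $|\mathcal GF_n|\le C\rho^{n-4}U^2$, the function $\mathcal GF_n$ is uniformly integrable under them. Lemma 4 now gives

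$$\mathcal N(\mathcal GF_n)=\frac{\mathcal N(1)}{Z_n}\int e^{-u}\,\mathcal GF_n\,dY+o(M).$$

By the divergence theorem, the integral is the limit of half the flux of $e^{-u}\nabla F_n$ through the $2n$ faces of $[-r,r]^n$. Under the substitution used for (22), $r^{1-n}\partial_1F_n$ is bounded and tends to $n$. Hence the integral equals $n^2\pi^{(n-1)/2}$, and

$$\mathcal N(\mathcal GF_n)=R^n(1-\varphi)/\lambda+o(R^n).$$

By (26) and Lemmas 2 and 3, the other terms in (20) for $f=F_n$ satisfy

$$\mathcal N(|\mathcal DF_n-\mathcal GF_n|)\le(C\delta\varphi+o(1))R^n,\qquad m\,\mathcal N(|F_n|)\le CmR^{n+2}=o(R^n).$$

Finally $F_n(Y_0)=|Y_0|^n+o(R^n)$. Dividing (20) by $R^n$ proves (25).

#### 2. Three patterns

Let $n=2$. Lemma 4 and $\mathcal N(1)\le M/\lambda$ give $\mathcal N(\rho^{-1})=o(M)$. Lemmas 2(c) and 3 and equation (26) then give

$$\mathcal N(\mathcal DF_{\log})=\mathcal N(1)+O(\delta\varphi M)+o(M).$$

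Also

$$m\,\mathcal N(|F_{\log}|)\le CmR^4\log R=o(M),\qquad F_{\log}(Y_0)=(|Y_0|/R)^2M+o(M).$$

Dividing (20) by $M$ proves (25).

#### 3. Two patterns

Let $n=1$, so that $u=0$. For $c\in[\frac12,2]$ take $f=\cosh(\sqrt{2cm}\,Y)$. Then $\mathcal Gf=cmf$ and $|f'|\le2cm|Y|f$. Equations (13) and (19) give

$$\mathcal Df=mf\,(c+O(\delta\omega^2)).$$

The estimate for $Q$ in Lemma 3 also holds with the weight $f$, because $f(Y^+)/f(Y)=1+o(1)$. It gives $\mathcal N(f\omega^2)\le C\mathcal N(f)+o(1)$. Thus (20) becomes

$$\varphi\cosh\sqrt{2c\lambda}-f(Y_0)=(c-1+O(\delta))\,m\,\mathcal N(f)+o(1).$$

Taking $c=1\pm C\delta$ with $C$ large proves (23) and (24).

#### 4. Return to the network

The network starts at $Y_0=0$, $Q_0=0$, and $\mathbb Ee^{-\lambda H/\Lambda}=\varphi+o(1)$. Letting $\lambda\to0$ in (23) shows that $H/\Lambda$ is bounded in probability. By Lemma 3, a bad exit then has probability $o(1)$.

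Otherwise all layers up to $H$ are correct. On each of them $\|q\|=o(1)$, and all but the largest coordinate of $y$ are $o(1)$, since $u(y)\le a^4N^{1/8}$. Hoeffding's inequality for the group means, with a union bound over $N^p$ layers, gives

$$\max_\mu|d_\mu^l|=2|y_l|+o(1)\quad\text{for all }l\le H$$

with probability tending to one.

Hence $L_{2\delta}$ lies between the exit times for the radii $\delta(1-\delta)$ and $\delta(1+\delta)$. These radii change $\Lambda$ by a factor $1+O(\delta)$, which proves (15). The limits $\lambda\to0$ and $\lambda\to\infty$ in (15) give the order of $L_D$. The steps of $y$ are $o(1)$, so (16) follows. This proves Theorem 1. ∎

### E. Separation into two mixed states

Each half of a two-peak state is a mixed state in the terminology of [7]. We now show that the halves move far apart at the same order of depth.

**Theorem 2.** *Fix $p\ge2$ and any $D>0$. Assume (A1)–(A3), that $\varepsilon'$ is Lipschitz on $\mathbb R$, and that the function $\Pi$ in (10) satisfies*

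$$-3<\Pi(d)<1\qquad(0<d\le D).\tag{27}$$

*If $\kappa$ is small enough, depending on $p$ and $D$, then $L_D$ is of order $N$ for $p=2$, $N\log N$ for $p=3$, and $N^{(p+1)/4}$ for $p\ge4$. With probability tending to one, all layers up to $L_D$ are correct and (16) holds.*

The LIF neuron of §II satisfies these conditions for every $D$ if $t_0$ is at most half the time to the peak of $\varepsilon$. Indeed, $0<\Pi(d)<1$ for $0<d<t_0$ by strict log-concavity, and $\Pi(d)=0$ for $d\ge t_0$.

*Proof.* Fix $\delta<D/4$ small enough for Theorem 1. The lower bound follows from $L_D\ge L_{2\delta}$.

For the upper bound, choose $D'>D$ such that (27) holds up to $D'$. Using the coordinates $(x,q)$ from the proof of Lemma 1, write

$$T=\text{const}+T_*+s\xi^\mu+w,\qquad s=x_\mu\in[\delta/2,D'/2].$$

Negative $s$ is symmetric. Since $\varepsilon'$ is Lipschitz, the sampling estimates and (6) remain valid for small $w$, and $\Phi$ has a Lipschitz derivative. By (9),

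$$s^+=s+\zeta_s+O(\|w\|^2+W^2/N),\qquad w^+=A(s)w+O(\|w\|^2+W/\sqrt N).$$

Here $\zeta_s=O(W/\sqrt N)$ is centered. At $\kappa=0$ and $w=0$ it equals (11) for every $s$. Its variance is therefore at least $v_0/(2N)$ for small $\kappa$ and $w$.

At $\kappa=0$, the operator $A(s)$ has finite rank, and its nonzero eigenvalues are among those in (10). Condition (27) puts them inside the unit circle. By compactness and continuity, there is a $j$ with $\|A(s)^j\|\le1/4$ for all $s$ in the interval and all small $\kappa$.

Start from an exit of §IV D that is not bad, so that $s_0=\delta+o(1)$ and $\|w_0\|=o(1)$. Let $H'$ be the exit time of $s$ from $[\delta/2,D'/2]$. Since $s$ moves by $o(1)$ in $j$ steps, iteration gives a $\vartheta<1$ such that

$$\|w_l\|\le C\vartheta^l\|w_0\|+CN^{-1/2}\sum_{i<l}\vartheta^{l-i}W_i\qquad(l\le H').\tag{28}$$

For a fixed $B\ge1$ and large $N$, the conditional mean increment of $e^{Bs}$ is at least

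$$e^{Bs}\big(cB^2/N-CB(1/N+\|w\|^2)\big),$$

where $c,C>0$ do not depend on $B$. The weight $e^{Bs}$ changes by a factor $1+o(1)$ per step, so (28) implies

$$\mathbb E\sum_{l<H'}e^{Bs_l}\|w_l\|^2\le o(1)+\frac CN\,\mathbb E\sum_{l<H'}e^{Bs_l}.$$

Apply these bounds to $H'$ truncated at a finite time, choose $B$ large, and remove the truncation. The result is

$$\mathbb Ee^{Bs_{H'}}\ge e^{B\delta}-o(1)+\mathbb EH'/N.$$

The left side is bounded, so $\mathbb EH'/N$ is bounded. An exit at the lower end contributes at most $e^{B\delta/2}$. Hence the exit occurs at the upper end with probability bounded away from zero.

Reaching the lower end takes at least $\sqrt N/(\log N)^2$ steps. By (28), $\|w\|\le CN^{-1/2}\log N$ at that time. Then $|Y|=(1+o(1))R/2$ and $\omega=O((\log N)^2)$, so the state is admissible. By (23) and Lemma 3, the chain returns to radius $\delta$ in a time whose ratio to $\Lambda$ is bounded in probability, and a bad exit has probability $o(1)$. Both statements are uniform in the state.

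By the strong Markov property, the number of attempts needed to reach $D'/2$ is bounded in probability. Since $N/\Lambda$ is bounded, so is $L_D/\Lambda$ in probability. Throughout the outer phases the layers are correct and $\|w\|=o(1)$. The last claim follows as in §IV D 4. ∎

## V. Summary and Discussion

We determined the lifetime of a synchronous memory packet in a finite layered associative network under (A1)–(A3). The packet ends in a two-peak state, although no second pattern is ever activated. The set of firing neurons is still exactly right at that point. What has been lost is their synchrony.

The conventional network of sign neurons has no such failure. There, a correct layer is followed by another unless the absolute overlaps with the other patterns sum to at least one. For fixed $p$ this has probability exponentially small in $N$, and each added pattern can only increase it.

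In the spiking network, a second stored pattern opens a direction in which the packet diffuses apart. Each further pattern opens another such direction, but it also narrows the existing valleys. For large $N$ the narrowing dominates. Three patterns, the number simulated in [7], is the borderline case. From four patterns on, $e^{-u}$ is integrable, and the packet spends most of its life with sublattice timing differences of order $N^{-1/4}$.

The theorems are asymptotic in $N$ at fixed $p$, and the permitted noise amplitude depends on $p$. They do not cover biased patterns, repeated firing, or the white noise used in [7]. The proof of (23) and (24), however, uses only the recursion (12)–(13) and its noise bounds. Establishing that recursion with $b>0$ for another neuron model would give the same exponents.
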